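# A Short Convergence Proof for Model-Based Learning of Whittle Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charles-Rebuffé, Gast and Gaujal proved that the Whittle indices of an indexable, unichain Markov decision process (MDP) can be recovered from an approximate model, indexable or not, with an error linear in the model error. We give a short, elementary proof of this theorem. A maximum principle compares the two Bellman equations directly, uniformly over all penalties, so there is no need to track which policies are optimal. The proof gives an explicit constant and drops two of the three hypotheses on the approximate model. We also derive the $O(1/\sqrt t)$ guarantee for their learning algorithm `BLINQ`.

## 1 Introduction

Restless bandits describe the allocation of a limited resource among independently evolving arms. Whittle's heuristic [1] gives each state of each arm a priority, its *index*, which is defined when the arm is *indexable*. See [2] for a survey of its uses in scheduling, maintenance and communication, and [3] for the computation of indices when the arm is known.

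When the arm is unknown, one would like to compute indices from an estimate of it. That estimate need not be indexable. Charles-Rebuffé, Gast and Gaujal [4] address this with the algorithm `EWISC`, which averages, for each state, the penalties at which the two actions are tied. Their main theorem [4, Theorem 4] says that its output differs from the true indices by at most a constant times the model error. They deduce that `BLINQ`, which runs `EWISC` on the empirical model, has error $O(1/\sqrt t)$ after $t$ samples [4, Theorem 8].

In this paper we reprove both statements. We use two textbook facts on unichain MDPs and, for the sampling bound, the Azuma–Hoeffding inequality. Everything else is proved here.

**Related work.** The only earlier proof we know is that of [4, Appendix C]. It bounds the difference between the optimal activation advantages of the two models, then turns this into a bound on their roots. We keep this outline, and our last step is a version of [4, Lemma 13] on the whole real line.

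The first step is where the proofs differ. In [4], the penalty is confined to a compact interval and each fixed policy is perturbed separately. This uses estimates of Boone [5] on biases, first-order biases and diameters (see also [6]). The two models are then shown to share an optimal policy away from the indices, and slope bounds cover the neighborhoods of the indices. Our argument replaces these steps with a single comparison.

Its ingredients have precedents. The maximum principle is a standard drift argument, and its factor 2 corresponds to the diameter estimate that [4] takes from [5]. The comparison is a quantitative form of the classical uniqueness of the optimal bias in unichain MDPs [7], and uses the familiar device of splicing two policies. Zurek and Chen [8, Lemma C.2] give a related bound, in terms of a hitting time and a Bellman residual, when some gain-optimal policy is irreducible. Here transient states must be allowed. The piecewise affine description of the advantage follows [3], and the union bound over sets of states in Section 4 follows [9].

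**Contributions.** Our main contribution is the simpler proof of [4, Theorem 4]. It does not require the two models to have the same support, or their distance to be smaller than the gaps between indices. Our second contribution is a martingale proof of the sampling bound, which needs no mixing times and no separate treatment of periodic chains.

**Roadmap.** Section 2 fixes the notation. Section 3 states the main theorem and outlines its proof. Section 4 deduces the learning guarantee. The complete proof of the main theorem is in Appendix A.

## 2 Arms and Their Whittle Indices

### 2.1 Arms, distance and diameter

An arm $\mathcal M$ has states $\mathcal S=\{0,\dots,S-1\}$, actions $a\in\{0,1\}$, reward vectors $r^a$ and transition matrices $P^a$. We take $S\ge2$, since a one-state arm has no transitions to estimate. A policy is identified with the set $\pi\subseteq\mathcal S$ of states where it plays action 1, and it induces $r^\pi$ and $P^\pi$. The arm is *unichain* if every $P^\pi$ has a single recurrent class.

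For a unichain arm, let $\tau_z:=\inf\{t\ge0:S_t=z\}$ and define the largest diameter of a policy,
$$D:=\max\big\{\mathbb E^\pi_u[\tau_z]\;:\;\pi\subseteq\mathcal S,\ u\in\mathcal S,\ z\text{ recurrent for }P^\pi\big\}\in[1,\infty).$$

An *estimate* $\widehat{\mathcal M}$ of $\mathcal M$ is an arm with the same states and rewards, and with transition matrices $\hat P^a$. Its quantities carry a hat. We set
$$\|\mathcal M-\widehat{\mathcal M}\|_\infty:=\max_{s,a}\|P^a_{s,\cdot}-\hat P^a_{s,\cdot}\|_1 .$$

Vector inequalities are coordinatewise, and scalars are identified with constant vectors. Write $\operatorname{sp}(v):=\max v-\min v$. For probability vectors $p,q$, centering $v$ at the midpoint of its range gives
$$|(p-q)\cdot v|\le\tfrac12\|p-q\|_1\operatorname{sp}(v)\le\operatorname{sp}(v).\tag{1}$$

### 2.2 Bellman equation and activation advantage

For a penalty $\lambda\in\mathbb R$, the MDP $\mathcal M(\lambda)$ has rewards $r^a-\lambda a$. Its Bellman equation, with unknowns $(g,b)\in\mathbb R\times\mathbb R^S$, is
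$$g+b=\max_{a\in\{0,1\}}\{r^a-\lambda a+P^ab\}.\tag{2}$$
A policy is *Bellman optimal* (BO) if, for some solution, it attains the maximum in every state. The *activation advantage* of $b$ is the difference between the two terms of the maximum:
$$\alpha:=r^1-r^0-\lambda+(P^1-P^0)b.\tag{3}$$

We use two facts from [10, Sections 8.2 and 8.4].

- **(F1)** If $Q$ is a unichain stochastic matrix and $f\in\mathbb R^S$, the linear system $g+b=f+Qb$, $b_0=0$ has exactly one solution $(g,b)\in\mathbb R\times\mathbb R^S$.
- **(F2)** For a unichain arm, Equation (2) has a solution.

For a unichain arm, the vector $b$ in (2) is unique up to an additive constant; Lemma 5 reproves this. Let $b^*(\lambda)$ be the solution with $b^*_0(\lambda)=0$, and let $\alpha^*(\lambda)$ be its advantage. A policy is then BO exactly when it contains every $s$ with $\alpha_s^*(\lambda)>0$ and no $s$ with $\alpha_s^*(\lambda)<0$.

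### 2.3 Indexability

The arm is *indexable* if $\pi'\subseteq\pi$ whenever $\lambda<\lambda'$, $\pi$ is BO in $\mathcal M(\lambda)$, and $\pi'$ is BO in $\mathcal M(\lambda')$.

In that case $\alpha^*_s$ cannot have two roots $\lambda<\lambda'$, because $s$ could then be left out of a BO policy at $\lambda$ and included in one at $\lambda'$. By Lemma 6, $\alpha_s^*$ is continuous and goes from $+\infty$ to $-\infty$. It therefore has exactly one root $\lambda_s$, the *Whittle index* of $s$. All BO policies contain $s$ below this penalty, and none does above it.

## 3 `EWISC`: a linear error bound

### 3.1 Statement

For each state $s$, the value $\mathtt{EWISC}(\widehat{\mathcal M})_s$ is an average of roots of $\hat\alpha^*_s$ [4, Section 4]. As in [4], the error analysis uses only this description of the output.

Besides $D$, the bound involves two constants of the true arm:
$$H:=\sup_{\lambda\in\mathbb R}\operatorname{sp}\big(b^*(\lambda)\big),\qquad \kappa:=\min_{s\in\mathcal S}\ \inf_{\lambda\ne\lambda_s}\frac{|\alpha_s^*(\lambda)|}{|\lambda-\lambda_s|}.$$

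**Theorem 1.** *Let $\mathcal M$ be unichain and indexable. Then $H<\infty$ and $\kappa>0$. Set $c_{\mathcal M}:=(2D+1)H/\kappa$, and let $\widehat{\mathcal M}$ be any estimate with $\|\mathcal M-\widehat{\mathcal M}\|_\infty\le1/D$.*

*Then $\widehat{\mathcal M}$ is unichain, each $\hat\alpha_s^*$ has a root, and every root $\hat\lambda$ of $\hat\alpha_s^*$ satisfies*
$$|\hat\lambda-\lambda_s|\le c_{\mathcal M}\,\|\mathcal M-\widehat{\mathcal M}\|_\infty .$$
*In particular, $|\mathtt{EWISC}(\widehat{\mathcal M})_s-\lambda_s|\le c_{\mathcal M}\|\mathcal M-\widehat{\mathcal M}\|_\infty$ for every state $s$.*

**Remark 1.** Theorem 4 of [4] has the same radius $1/D$. It further assumes that the two arms have the same support and that their distance is at most $\frac12\min_{\lambda_s\ne\lambda_{s'}}|\lambda_s-\lambda_{s'}|$. It is thus contained in Theorem 1.

### 3.2 Sketch of the proof

Let $\varepsilon$ be the distance between the arms, and fix $\lambda$. Subtracting the two Bellman equations gives two one-sided inequalities for $v=\hat b^*(\lambda)-b^*(\lambda)$, one for an optimal policy of each model. These policies may differ, but they share a recurrent state $z$ in $\mathcal M$, because $\mathcal M$ is unichain.

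A maximum principle (Lemma 4) turns the two inequalities into bounds on $\max v-v_z$ and $v_z-\min v$. When these are added, the unknown gains cancel, and we obtain (Lemma 5)
$$\|\hat\alpha^*(\lambda)-\alpha^*(\lambda)\|_\infty\le(2D+1)H\varepsilon\qquad\text{for all }\lambda\in\mathbb R .$$
At a root $\hat\lambda$ of $\hat\alpha^*_s$, the left side is at least $\kappa|\hat\lambda-\lambda_s|$. The piecewise affine shape of $b^*$ (Lemma 6) gives $H<\infty$ and $\kappa>0$.

## 4 `BLINQ`: an explicit learning rate

### 4.1 Sampling model

`BLINQ` follows a single trajectory $S_0,A_0,S_1,\dots$ from an arbitrary initial state, choosing each action by a fair coin. Let $N_t(s,a)$ be the number of times $n<t$ with $(S_n,A_n)=(s,a)$. Once all these counts are positive, the empirical transition frequencies define an estimate $\widehat{\mathcal M}_t$, which is passed to `EWISC`. Put $\varepsilon_t:=\|\mathcal M-\widehat{\mathcal M}_t\|_\infty$, with $\varepsilon_t:=\infty$ while some count is zero.

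We assume that $\mathcal M$ is *communicating*, that is, $\frac12(P^0+P^1)$ is irreducible. Let $L\in[1,\infty)$ be the largest expected number of steps up to and including the first play of a pair $(s,a)$, over all pairs and initial states. Let $k:=S\,2^{S+1}$.

### 4.2 Learning time

We use the Azuma–Hoeffding inequality in the following form [11, Lemma A.7]. Suppose that each of $t$ martingale differences lies in an interval of length 1 determined by the past. Then their sum exceeds $x>0$ with probability at most $e^{-2x^2/t}$.

**Lemma 2.** *If $\mathcal M$ is communicating, then for all $t\ge1$ and $0<\varepsilon\le1$,*
$$\mathbb P(\varepsilon_t>\varepsilon)\le k\exp\big(-\varepsilon^2t/(8L^2)\big).$$

*Proof.* We may assume $t\ge4L$, since otherwise the right side exceeds 1. Fix a pair $(s,a)$ and let $J_n:=\mathbf 1\{(S_n,A_n)=(s,a)\}$. Let $m_u\in[1,L]$ be the expected number of steps from $u$ up to and including the first play of this pair. For nonempty $B\subseteq\mathcal S$, write $P^a_{s,B}:=\sum_{u\in B}P^a_{s,u}$, and set
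$$Y_n:=\frac{1+(1-J_n)\,m_{S_{n+1}}-m_{S_n}}{L},\qquad Z^B_n:=J_n\big(\mathbf 1\{S_{n+1}\in B\}-P^a_{s,B}\big).$$
Given the history up to $S_n$, each of these variables lies in an interval of length 1 and has mean zero. For $Y_n$, the zero mean is the first-step equation for $m$. Telescoping gives
$$\sum_{n<t}Y_n\ge \frac tL-1-N_t(s,a).$$

Take $x:=\varepsilon t/(4L)$. Over all pairs there are $k$ sums $\sum_{n<t}Y_n$ and $\sum_{n<t}Z_n^B$. With probability at least $1-ke^{-\varepsilon^2t/(8L^2)}$, none exceeds $x$. On this event, every pair satisfies $N_t(s,a)\ge t/L-1-x\ge t/(2L)$, and hence
$$\|\hat P^a_{s,\cdot}-P^a_{s,\cdot}\|_1=\frac{2\max_B\sum_{n<t}Z_n^B}{N_t(s,a)}\le\frac{4Lx}{t}=\varepsilon.\qquad\square$$

**Theorem 3.** *Let $\mathcal M$ be unichain, communicating and indexable, and let $0<\delta\le1$. For every $t\ge8L^2D^2\log(k/\delta)$, with probability at least $1-\delta$, the estimate $\widehat{\mathcal M}_t$ is defined and*
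$$\max_{s\in\mathcal S}\big|\mathtt{EWISC}(\widehat{\mathcal M}_t)_s-\lambda_s\big|\le c_{\mathcal M}\,L\sqrt{\frac{8\log(k/\delta)}{t}}.$$

*Proof.* The number $\varepsilon:=L\sqrt{8\log(k/\delta)/t}$ is at most $1/D\le1$. By Lemma 2, $\varepsilon_t\le\varepsilon$ with probability at least $1-\delta$. Apply Theorem 1 on this event. $\square$

**Remark 2.** This gives [4, Theorem 8], for all states simultaneously. To match the notation there, take $k_{\mathcal M}=k$ and $l_{\mathcal M}=8L^2$, and enlarge $c_{\mathcal M}$ by the factor $l_{\mathcal M}$. Since Theorem 1 has no support condition, it does not matter whether every possible transition has been observed.

## 5 Conclusion

The stability of Whittle indices rests on two facts. In any unichain arm, the optimal advantage moves by $O(\varepsilon)$ under a model error $\varepsilon$, uniformly in the penalty. In an indexable arm, it also grows at least linearly away from its only root. Neither fact requires distinct indices or an indexable estimate.

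We have not tried to optimize the dependence on $D$, $H$, $\kappa$ and $L$. Multichain arms would need another argument, since two policies may then have no recurrent state in common.

## Appendix A. Proof of Theorem 1: error of `EWISC` in terms of the model error

Throughout, $\mathcal M$ is unichain and $\varepsilon:=\|\mathcal M-\widehat{\mathcal M}\|_\infty\le1/D$. Indexability is used only in A.4.

### A.1 Lemma 4: a maximum principle

**Lemma 4.** *The arm $\widehat{\mathcal M}$ is unichain. Moreover, if $z$ is recurrent for $P^\pi$, then for all $v\in\mathbb R^S$ and $c\in\mathbb R$,*
$$v-\hat P^\pi v\le c\quad\Longrightarrow\quad\max v-v_z\le2Dc .$$

*Proof.* Let $h_u:=\mathbb E_u^\pi[\tau_z]$, computed in $\mathcal M$. Then $0\le h\le D$, $h_z=0$, and $h-P^\pi h=1$ outside $z$. By (1),
$$h-\hat P^\pi h\ge1-\tfrac12\varepsilon D\ge\tfrac12\qquad\text{outside }z .$$
So under $\hat P^\pi$, every state other than $z$ has a successor with a smaller value of $h$. Hence $z$ is reachable from every state, and $\hat P^\pi$ is unichain. This holds for every policy $\pi$.

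For any vector $w$, the vector $w-\hat P^\pi w$ is nonnegative at each state where $w$ is maximal. Taking $w=v$ shows that $c\ge0$. Now take $c'>c$ and $w:=v-2c'h$. Outside $z$ we have $w-\hat P^\pi w\le c-c'<0$, so $w$ is maximal at $z$. This means $v-v_z\le2c'h\le2Dc'$. Let $c'\downarrow c$. $\square$

### A.2 Lemma 5: comparison of the two Bellman equations

**Lemma 5.** *Fix $\lambda$. Let $(g,b)$ and $(\hat g,\hat b)$ be any solutions of (2) in $\mathcal M(\lambda)$ and $\widehat{\mathcal M}(\lambda)$, with advantages $\alpha$ and $\hat\alpha$. Then*
$$\operatorname{sp}(\hat b-b)\le2D\varepsilon\operatorname{sp}(b)\qquad\text{and}\qquad\|\hat\alpha-\alpha\|_\infty\le(2D+1)\,\varepsilon\operatorname{sp}(b).$$
*In particular, taking $\widehat{\mathcal M}=\mathcal M$, the vector $b$ is unique up to an additive constant.*

*Proof.* Absorb the penalty into the rewards. Set $v:=\hat b-b$, $\Delta:=\hat g-g$ and $\eta:=\frac12\varepsilon\operatorname{sp}(b)$. By (1), $\|(\hat P^a-P^a)b\|_\infty\le\eta$ for both actions.

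Let $\pi$ and $\hat\pi$ attain the maxima in the equations for $b$ and $\hat b$ respectively. Then
$$\begin{aligned}
\hat g+\hat b&=r^{\hat\pi}+\hat P^{\hat\pi}\hat b, &\qquad g+b&\ge r^{\hat\pi}+\hat P^{\hat\pi}b-\eta,\\
\hat g+\hat b&\ge r^{\pi}+\hat P^{\pi}\hat b, & g+b&\le r^{\pi}+\hat P^{\pi}b+\eta .
\end{aligned}$$
Subtracting within each line gives
$$v-\hat P^{\hat\pi}v\le\eta-\Delta,\qquad(-v)-\hat P^{\pi}(-v)\le\eta+\Delta.\tag{4}$$

The recurrent classes of $P^\pi$ and $P^{\hat\pi}$, both taken in $\mathcal M$, share a state $z$. Otherwise, the policy that follows $\pi$ on the first class and $\hat\pi$ elsewhere would have two disjoint closed classes, although $\mathcal M$ is unichain. Applying Lemma 4 with this $z$ to both parts of (4) yields
$$\max v-v_z\le2D(\eta-\Delta),\qquad v_z-\min v\le2D(\eta+\Delta).$$
Their sum is $\operatorname{sp}(v)\le4D\eta$, which is the first claim. For the second, write
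$$\hat\alpha-\alpha=(\hat P^1-\hat P^0)v+(\hat P^1-P^1)b-(\hat P^0-P^0)b .$$
By (1), its norm is at most $\operatorname{sp}(v)+2\eta\le(2D+1)\varepsilon\operatorname{sp}(b)$. $\square$

### A.3 Lemma 6: shape of the optimal bias

**Lemma 6.** *In any unichain arm, $b^*$ is continuous, piecewise affine with finitely many pieces, and constant near $-\infty$ and near $+\infty$. Hence each $\alpha_s^*$ is continuous and piecewise affine, with slope $-1$ near $\pm\infty$. In particular, it has a root.*

*Proof.* For each policy $\pi$, (F1) shows that the system
$$g+b=r^\pi-\lambda\mathbf 1_\pi+P^\pi b,\qquad b_0=0$$
has a unique solution $(g^\pi(\lambda),b^\pi(\lambda))$. This solution and its advantage $\alpha^\pi(\lambda)$ are affine in $\lambda$. It solves (2) exactly when $\alpha^\pi(\lambda)$ is nonnegative on $\pi$ and nonpositive elsewhere. These inequalities define a closed, possibly empty, interval $I_\pi$ of penalties.

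By the uniqueness in Lemma 5, $b^*=b^\pi$ on $I_\pi$. The finitely many intervals $I_\pi$ cover $\mathbb R$, because (2) has a solution by (F2) and some policy attains its maximum. Thus $b^*$ is continuous and piecewise affine.

For $\pi=\mathcal S$ the penalty only shifts $g^\pi$, and for $\pi=\emptyset$ it does not appear in the system. In both cases $b^\pi$ is constant and $\alpha^\pi(\lambda)=\alpha^\pi(0)-\lambda$. So $I_{\mathcal S}$ contains a left half-line and $I_\emptyset$ contains a right half-line, and $b^*$ is constant on each. The claims on $\alpha_s^*$ follow from (3). $\square$

### A.4 Main proof

*Proof of Theorem 1.* Lemma 6 gives $H<\infty$. By indexability, $\lambda_s$ is the only root of $\alpha_s^*$, so the ratio $|\alpha_s^*(\lambda)|/|\lambda-\lambda_s|$ is positive and continuous on $\mathbb R\setminus\{\lambda_s\}$. By Lemma 6, it is constant just to the left of $\lambda_s$, constant just to the right, and tends to 1 at $\pm\infty$. Its infimum is therefore positive, and $\kappa>0$.

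The estimate is unichain by Lemma 4, so $\hat\alpha_s^*$ has a root by Lemma 6. For any such root $\hat\lambda$, Lemma 5 gives
$$\kappa\,|\hat\lambda-\lambda_s|\le|\alpha_s^*(\hat\lambda)|=|\alpha_s^*(\hat\lambda)-\hat\alpha_s^*(\hat\lambda)|\le(2D+1)H\varepsilon .$$
All roots of $\hat\alpha^*_s$ thus lie in $[\lambda_s-c_{\mathcal M}\varepsilon,\ \lambda_s+c_{\mathcal M}\varepsilon]$, and so does any average of them. $\square$

## References

[1] P. Whittle. Restless bandits: activity allocation in a changing world. *Journal of Applied Probability*, 25A:287–298, 1988.

[2] J. Niño-Mora. Markovian restless bandits and index policies: a review. *Mathematics*, 11(7):1639, 2023.

[3] N. Gast, B. Gaujal and K. Khun. Testing indexability and computing Whittle and Gittins index in subcubic time. *Mathematical Methods of Operations Research*, 97, 2023. arXiv:2203.05207.

[4] J. Charles-Rebuffé, N. Gast and B. Gaujal. Model-based learning of Whittle indices. arXiv:2511.20397, 2025.

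[5] V. Boone. Asymptotically optimal regret in communicating Markov decision processes. arXiv:2505.18064, 2025.

[6] V. Boone and A. Tuynman. Towards Blackwell optimality: Bellman optimality is all you can get. arXiv:2510.13476, 2025.

[7] P. J. Schweitzer and A. Federgruen. The functional equations of undiscounted Markov renewal programming. *Mathematics of Operations Research*, 3(4):308–321, 1978.

[8] M. Zurek and Y. Chen. Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786, 2026.

[9] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú and M. J. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. Technical report, Hewlett-Packard Labs, 2003.

[10] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[11] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
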